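# A short proof of eigenvalue clustering for the Fasano–Roma preconditioner

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the preconditioner that Fasano and Roma (Comput. Optim. Appl. 56:253–290, 2013) associate with a symmetric nonsingular matrix $A$. It requires that $h$ steps of a Krylov subspace method supply an orthonormal basis and a nonsingular tridiagonal matrix in factored form. Their main theorem states that, in exact arithmetic, the preconditioner is positive definite and places at least $h-2$ eigenvalues in $\{-1,+1\}$, and at least $h-1$ at $+1$ if $A$ is positive definite. We prove the whole theorem, obtaining both counts from one identity and the rank–nullity theorem. No matrix square roots, determinants, Schur complements or interlacing are needed. The same identity shows that, after $h$ Conjugate Gradient steps without breakdown or termination, the first $h-1$ search directions are eigenvectors with eigenvalues $\pm1$, even for indefinite $A$. Finally, we show that neither count can be raised under the hypotheses of the theorem.

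**Keywords** Preconditioning · Symmetric indefinite systems · Krylov subspace methods · Newton–Krylov methods · Eigenvalue clustering

## 1 Introduction

In this paper we revisit the spectral analysis of a preconditioner for large symmetric linear systems. A Newton–Krylov method meets such a system at every outer iteration. Its matrix is usually accessible only through products with vectors, and it may be indefinite if the objective function is nonconvex. For this setting, Fasano and Roma [5] build a positive definite preconditioner from the first $h$ steps of the Krylov solver. Their main result, Theorem 2.1 of [5], describes the preconditioner and counts the eigenvalues it moves to $\pm1$.

Nearly all the work in their proof goes into this count. The matrix is preconditioned symmetrically by an inverse square root, and its characteristic determinant is partitioned into blocks. Three cases follow, depending on which diagonal blocks are singular. They are treated with a Schur complement, Cauchy's interlacing theorem, a further Krylov step and a row expansion of the determinant.

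Our aim is to replace this analysis by a dimension count. Let $A$ be the system matrix and $M$ the preconditioning matrix. We exhibit two subspaces whose dimensions add up to $h$, such that $A-M$ maps the first into a line and $A+M$ maps the second into a line. Passing to the kernels costs at most one dimension each, which leaves $h-2$ independent eigenvectors.

The ingredients are known. Gill, Murray, Ponceleón and Saunders [7] obtained the eigenvalues $\pm1$ by taking the absolute value of the block diagonal factor of an indefinite matrix. This fact is also used in [5]; see [11] for absolute value preconditioning in general. It is classical that a rank one perturbation lowers the dimension of an eigenspace by at most one, and Farrell [3] applies this principle to Krylov methods. Eigenvalue counts through explicit eigenvectors are familiar from Limited Memory Preconditioners [8, 9]. Our contribution is to observe that these ideas, applied directly to the Krylov relation, give the entire count.

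The construction in [5] was later extended to classes of preconditioners, for positive definite systems in [6] and for indefinite systems in [1]. As we recall them, those analyses also use block forms and interlacing for the eigenvalues. For singular values they use subspaces defined by a few linear conditions, a device related to ours. We know of no earlier proof as short as the one below. However, we could not consult the full texts of [1, 6], so our detailed comparison is with [5].

Section 2 states the theorem and contains its complete proof. The next two sections are complements: in Sect. 3 we identify eigenvectors explicitly, in particular for the Conjugate Gradient (CG) method, and in Sect. 4 we show that the counts are sharp. Conclusions are drawn in Sect. 5.

Throughout, matrices are real and arithmetic is exact. We write $\Lambda(Z)$ for the spectrum of $Z$, and eigenvalues are always counted with multiplicity. The symbols $I_k$, $e_i$ and $\|\cdot\|$ denote the identity of order $k$, the $i$-th coordinate vector and the Euclidean norm.

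## 2 The preconditioner and its spectral properties

In this section we recall the construction of [5] and prove its properties. Consider the system

$$Ax=b, \tag{2.1}$$

with $A\in\mathbb R^{n\times n}$ symmetric and nonsingular. The number $h$ of Krylov steps is fixed, with $1\le h\le n$, so we omit the subscript $h$ that the matrices carry in [5].

**Assumption 2.1** *The Krylov method supplies $R\in\mathbb R^{n\times h}$, $f\in\mathbb R^n$ and $T,L,B\in\mathbb R^{h\times h}$ such that*

$$AR=RT+fe_h^T,\qquad R^TR=I_h,\qquad R^Tf=0,\qquad T=LBL^T. \tag{2.2}$$

*Here $T$ is a nonsingular, symmetric, irreducible tridiagonal matrix, $L$ is lower triangular, and $B$ is block diagonal with blocks of order one or two.*

In [5] the vector $f$ is written $\rho_{h+1}u_{h+1}$, where $u_{h+1}$ is the next basis vector. If $h=n$, then $R$ is orthogonal and $f=0$.

Since $T$ is symmetric and nonsingular, $L$ is nonsingular and $B$ is symmetric and nonsingular. Diagonalizing each block of $B$ gives an orthonormal basis $v_1,\dots,v_h$ of eigenvectors, with $v_i$ supported on the block that contains the index $i$. The matrix $|B|$ has the same eigenvectors and the absolute values of the eigenvalues:

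$$Bv_i=d_iv_i,\qquad |B|v_i=|d_i|v_i,\qquad d_i\ne0. \tag{2.3}$$

Thus $|T|=L|B|L^T$ is symmetric positive definite. The preconditioning matrix is

$$M=(I_n-RR^T)+R|T|R^T. \tag{2.4}$$

As in [5], an absolute value always refers to a factorization: if $Z=WDW^T$, with $W$ nonsingular and $D$ block diagonal, then $|Z|=W|D|W^T$. For $h=n$, the symbol $|A^{-1}|$ refers to the factorization $A^{-1}=PB^{-1}P^T$, $P=RL^{-T}$, given by (2.2).

**Theorem 2.1** (Fasano and Roma [5]) *Let $A$ be symmetric and nonsingular, and let Assumption 2.1 hold. Then:*

(a) *$M$ is symmetric and nonsingular;*

(b) *its inverse is*

$$M^{-1}=(I_n-RR^T)+R|T|^{-1}R^T, \tag{2.5}$$

*which for $h=n$ becomes $M^{-1}=R|T|^{-1}R^T=|A^{-1}|$;*

(c) *$M$ is positive definite, and $\Lambda(M)=\Lambda(|T|)\cup\Lambda(I_{n-h})$ for $h<n$;*

(d1) *for $2\le h<n$, the spectra $\Lambda(M^{-1}A)$ and $\Lambda(AM^{-1})$ coincide and have at least $h-2$ elements in $\{-1,+1\}$;*

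(d2) *for $h<n$ and $A$ positive definite, at least $h-1$ eigenvalues of $M^{-1}A$ equal $+1$;*

(e) *for $h=n$, $\Lambda(M)=\Lambda(|T|)$ and $\Lambda(M^{-1}A)=\Lambda(AM^{-1})\subseteq\{-1,+1\}$.*

*Proof* We begin with (a)–(c). By (2.4),

$$MR=R|T|,\qquad Mw=w\quad\text{whenever } R^Tw=0. \tag{2.6}$$

Hence, in an orthonormal basis that starts with the columns of $R$, the matrix $M$ becomes $\operatorname{diag}(|T|,I_{n-h})$. This gives (a), (c) and the first claim of (e). In the same basis the right-hand side of (2.5) becomes $\operatorname{diag}(|T|^{-1},I_{n-h})$, so it is $M^{-1}$. For $h=n$ it equals $R|T|^{-1}R^T=P|B^{-1}|P^T=|A^{-1}|$, which completes (b).

For the other items it suffices to consider $M^{-1}A$, since $AM^{-1}=M(M^{-1}A)M^{-1}$. The vectors $y_i=L^{-T}v_i$ form a basis of $\mathbb R^h$, and (2.3) gives

$$Ty_i=d_i\,Lv_i,\qquad |T|y_i=|d_i|\,Lv_i .$$

For $\sigma=\pm1$, let $Y_\sigma$ be the span of those $y_i$ with $\operatorname{sgn}d_i=\sigma$, and put $h_\sigma=\dim Y_\sigma$. Then $h_++h_-=h$, and $Ty=\sigma|T|y$ for $y\in Y_\sigma$. By (2.2) and (2.6),

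$$(A-\sigma M)Ry=R\,(T-\sigma|T|)\,y+(e_h^Ty)f=(e_h^Ty)f,\qquad y\in Y_\sigma. \tag{2.7}$$

So $A-\sigma M$ maps the $h_\sigma$-dimensional space $RY_\sigma$ into $\operatorname{span}\{f\}$. By the rank–nullity theorem,

$$\dim\ker(M^{-1}A-\sigma I_n)=\dim\ker(A-\sigma M)\ \ge\ h_\sigma-1. \tag{2.8}$$

Adding (2.8) over the two signs proves (d1).

If $A$ is positive definite, so is $T=R^TAR$. Then every $d_i=y_i^TTy_i$ is positive, so $h_+=h$ and (2.8) proves (d2).

If $h=n$, then $f=0$, and (2.7) says that $M^{-1}A$ is multiplication by $\sigma$ on $RY_\sigma$. These two subspaces span $\mathbb R^n$, which completes (e). □

The block diagonal form used for (a)–(c) is formula (2.6) of [5]. The simplification lies in (2.7)–(2.8), which replace the whole study of the characteristic equation.

*Remark 2.1* The proof uses neither the tridiagonal form and irreducibility of $T$ nor the triangular form of $L$. If $fe_h^T$ in (2.2) is replaced by a matrix $F$ of rank $k$, as in block Krylov methods, the right-hand side of (2.7) becomes $Fy$. The bound in (2.8) is then $h_\sigma-k$, and at least $h-2k$ eigenvalues lie in $\{-1,+1\}$. For $k=0$ the range of $R$ is invariant under $A$, the situation considered for a related preconditioner in [2].

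## 3 Obtaining eigenvectors via the Conjugate Gradient algorithm

By (2.7), the vector $Ry_i$ is an eigenvector of $M^{-1}A$ whenever the last entry of $y_i$ vanishes. The triangular form of $L$ ensures this for all indices outside the last block of $B$.

**Proposition 3.1** *Let Assumption 2.1 hold, and let $s\in\{1,2\}$ be the order of the last diagonal block of $B$. Then the linearly independent vectors $q_i=RL^{-T}v_i$ satisfy*

$$M^{-1}Aq_i=\operatorname{sgn}(d_i)\,q_i,\qquad i=1,\dots,h-s.$$

*In particular, if $s=1$, at least $h-1$ eigenvalues of $M^{-1}A$ lie in $\{-1,+1\}$.*

*Proof* As $L^T$ is upper triangular, the last equation of $L^Ty_i=v_i$ reads $L_{hh}\,e_h^Ty_i=e_h^Tv_i$, with $L_{hh}\neq0$. For $i\le h-s$ the vector $v_i$ vanishes on the last block. Hence $e_h^Ty_i=0$, and (2.7) gives the result. □

Directions of the form $RL^{-T}v_i$ are used in [4] for a different purpose, the computation of negative curvature directions. For the CG method [10] they are, up to scaling, the search directions. We recall the recurrences for the directions $p_k$ and the residuals $r_k$.

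**Algorithm CG**

*Start:* $p_1=r_1=b$.

*Step $k=1,\dots,h$:*

$$a_k=\frac{\|r_k\|^2}{p_k^TAp_k},\qquad r_{k+1}=r_k-a_kAp_k,\qquad \beta_k=\frac{\|r_{k+1}\|^2}{\|r_k\|^2},\qquad p_{k+1}=r_{k+1}+\beta_kp_k .$$

Suppose that neither breakdown nor termination occurs, that is,

$$p_k^TAp_k\ne0\quad(1\le k\le h),\qquad r_k\ne0\quad(1\le k\le h+1). \tag{3.1}$$

Following [5], set $u_k=r_k/\|r_k\|$, $R=(u_1\cdots u_h)$ and $B=\operatorname{diag}(1/a_1,\dots,1/a_h)$. Let $L$ be unit lower bidiagonal with $L_{k+1,k}=-\sqrt{\beta_k}$, and let $T=LBL^T$.

**Proposition 3.2** *Let $A$ be symmetric and nonsingular, possibly indefinite, and let (3.1) hold. Then the above matrices satisfy Assumption 2.1, and the corresponding matrix $M$ satisfies*

$$M^{-1}Ap_k=\operatorname{sgn}(p_k^TAp_k)\,p_k,\qquad k=1,\dots,h-1 .$$

*These $h-1$ eigenvectors are linearly independent.*

*Proof* We first recall the usual induction for orthogonality, which needs no definiteness. Let $r_1,\dots,r_k$ be orthogonal and $p_1,\dots,p_k$ be $A$-conjugate. Since $r_j=p_j-\beta_{j-1}p_{j-1}$ (and $r_1=p_1$), the product $r_j^TAp_k$ is $0$ for $j<k$ and $p_k^TAp_k$ for $j=k$. So $r_{k+1}$ is orthogonal to $r_1,\dots,r_k$. Since $Ap_j=(r_j-r_{j+1})/a_j$, the product $r_{k+1}^TAp_j$ is $0$ for $j<k$ and $-\beta_kp_k^TAp_k$ for $j=k$. So $p_{k+1}$ is conjugate to $p_1,\dots,p_k$. Therefore $u_1,\dots,u_{h+1}$ are orthonormal.

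Let $P$ have columns $p_k/\|r_k\|$, $k\le h$. In matrix form the two recurrences read

$$R=PL^T,\qquad AP=RLB+fe_h^T,\qquad f=-\frac{\sqrt{\beta_h}}{a_h}\,u_{h+1}.$$

Multiplying the second equation on the right by $L^T$, and using $e_h^TL^T=e_h^T$, gives (2.2). The matrix $T$ is symmetric, nonsingular and tridiagonal, with nonzero subdiagonal entries $-\sqrt{\beta_k}/a_k$. Now apply Proposition 3.1 with $s=1$, $v_k=e_k$, $d_k=1/a_k$ and $q_k=Pe_k$. □

Thus, under (3.1), the count $h-2$ in item (d1) improves to $h-1$ for the CG-based preconditioner.

## 4 On the sharpness of the eigenvalue counts

We now show that Assumption 2.1 alone does not allow better counts than those of Theorem 2.1.

**Proposition 4.1** *There are symmetric nonsingular matrices $A\in\mathbb R^{n\times n}$, with data satisfying Assumption 2.1, of each of the following kinds:*

(i) *for any $2\le h<n$, $A$ is indefinite and exactly $h-2$ eigenvalues of $M^{-1}A$ lie in $\{-1,+1\}$;*

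(ii) *for any $1\le h<n$, $A$ is positive definite and exactly $h-1$ eigenvalues of $M^{-1}A$ equal $+1$.*

*Proof* In case (i) take

$$s=2,\qquad B=\operatorname{diag}\left(I_{h-2},\begin{pmatrix}0&1\\1&0\end{pmatrix}\right),\qquad K=\begin{pmatrix}0&1&0\\1&0&1\\0&1&2\end{pmatrix},$$

and in case (ii) take

$$s=1,\qquad B=I_h,\qquad K=\begin{pmatrix}1&1\\1&2\end{pmatrix}.$$

Let $L$ be unit lower bidiagonal, with $L_{k+1,k}=1$ for $k\le h-s$ and, in case (i), $L_{h,h-1}=0$. Then $T=LBL^T$ is nonsingular and tridiagonal, and all its subdiagonal entries equal $1$. Define

$$G=\operatorname{diag}(L,I_{n-h}),\qquad C=\operatorname{diag}(I_{h-s},K,2I_{n-h-1}),\qquad A=GCG^T .$$

The leading $h\times h$ block of $C$ is $B$, and the only nonzero entry below that block is $C_{h+1,h}=1$. As $Le_h=e_h$, relation (2.2) holds with $R=(e_1\cdots e_h)$ and $f=e_{h+1}$. These are the Lanczos data for $b=e_1$. Since $|B|=I_h$, we have $M=GG^T$, so $M^{-1}A=G^{-T}CG^T$ is similar to $C$.

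In case (i), $\det(\lambda I_3-K)=(\lambda-2)(\lambda^2-1)-\lambda$ does not vanish at $0$ or $\pm1$. Hence $A$ is nonsingular and the count is exactly $h-2$. Moreover, $A$ is indefinite because $B$ is. In case (ii), $K$ has eigenvalues $(3\pm\sqrt5)/2$. Hence $A$ is positive definite and the count is exactly $h-1$. □

## 5 Conclusions and future work

We have proved all the items of Theorem 2.1 of [5] under its original hypotheses. The eigenvalue counts follow from identity (2.7): the remainder in the Krylov relation has rank at most one, so it removes at most one eigenvector for each sign. A total loss of two can occur, but only when the last block of $B$ has order two.

Our results assume exact arithmetic and give no bounds on the remaining eigenvalues. A natural next step is to study the form that (2.7) takes when the computed columns of $R$ lose orthogonality.
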